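\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sig}{sig}
\newcommand{\re}{\mathbb{R}}
\allowdisplaybreaks

\title{Finite-time Distributed Average Tracking for Double-integrator Agents without Velocity Measurements or Communication under Arbitrarily Switching Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers double-integrator agents that must follow the average of time-varying input signals with bounded acceleration deviations. The agents neither measure velocities nor communicate. Their sensing graph is undirected and connected at almost every instant, and it may switch in any measurable way, without a dwell time. Sensing is noise free, and each agent can recognize its neighbors. Two cases are treated. In the first, the agents are initialized correctly. A time-invariant algorithm, driven only by relative positions and each agent's own input acceleration, then gives exact tracking in finite time. The settling time grows at most logarithmically with the initial disagreement, uniformly over switching signals. The required signum gain cannot be lowered for couplings that are equal and opposite on each link. A variant with a common clock has bounded coupling and explicit gains. In the second case, each agent also knows its own position and input signal, and finite-time tracking holds from arbitrary initial positions and velocities. We also show that joint connectivity over time windows is not sufficient for exact tracking.
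\end{abstract}

\section{INTRODUCTION}

In distributed average tracking, every agent of a network holds one time-varying input signal, and all agents must follow the average of these signals through local interaction. The problem arises in sensor fusion, distributed optimization and formation control \cite{kia}. It differs from leader following in that no agent knows the target. The coupling must therefore produce agreement without displacing the average.

Linear algorithms generally leave a residual error when the inputs keep varying \cite{freeman,kia}. Signum coupling removes this error. For single integrators, \cite{chen12} proves finite-time tracking under fixed and switching connected undirected graphs. Higher-order sliding modes give exact estimates of the average and its derivatives \cite{edcho,redcho}, and \cite{ahc} recently supplied a global Lyapunov analysis of these estimators at every order. The estimators communicate their outputs, and the Lyapunov function in \cite{ahc} is built from one fixed graph.

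For physical double integrators, the algorithms in \cite{chen15,grr18} use velocity measurements. Ghapani, Ren, Chen and Song \cite{source} reduce this requirement. Their first theorem needs no velocities and allows any inputs with bounded acceleration deviations. It assumes a fixed graph, correct initialization and communication of filter outputs, and it gives asymptotic tracking. Their second theorem avoids communication and initialization, but it needs each agent's own velocity and bounded inputs. The journal version \cite{journal} makes the velocity-free algorithm robust to initialization. It still communicates, and it also bounds the deviations among input signals and input velocities. Ref.~\cite{sen} treats velocity-free tracking on a weight-unbalanced digraph, with an ultimately bounded error for general inputs.

To our knowledge, no earlier result gives exact average tracking for double integrators under arbitrary switching when both velocities and communication are absent. Running an exact differentiator \cite{levant} on each link does not settle this case, because a link may disappear before its differentiator converges and return much later.

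The contribution of this paper is an algorithm for this case. Under the input and initialization assumptions of the first theorem of \cite{source}, Theorem~\ref{thm:main} improves that theorem in four respects. Communication is removed. The graph may switch arbitrarily among connected undirected graphs. Convergence takes finite time. The condition $\gamma>(n-1)\bar a$ on the signum gain, where $\bar a$ bounds the acceleration deviations of the $n$ agents, is replaced by a sharp threshold that never exceeds $n\bar a/4$. In exchange, an agent must recognize its neighbors and keep a filter for each agent it has sensed. The key fact is that a filter need not recover a relative velocity. It only has to supply the sign of a sliding variable, and the effect of its mistakes can be bounded however the link switches. Section~\ref{sec:noinit} removes correct initialization using each agent's own position, and Section~\ref{sec:ex} shows the limits of the gain and connectivity conditions.

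\emph{Notations:} For $y\in\re$, let $\sig^\alpha(y)=|y|^\alpha\sgn(y)$ and $y^\pm=\max\{\pm y,0\}$. Scalar functions, absolute values and products act on vectors componentwise. The Euclidean norm in $\re^p$ is $\|\cdot\|$, and $\mathbf 1_A$ is the indicator of $A$. Relations involving derivatives hold almost everywhere (a.e.). We often use that two absolutely continuous functions have the same derivative a.e.\ on the set where they coincide.

\section{Problem Statement}

There are $n\ge2$ agents and $n$ input signals in $\re^p$, governed by
\begin{equation}\label{agents}
\dot x_i=v_i,\quad \dot v_i=u_i,\qquad \dot r_i=v_i^r,\quad \dot v_i^r=a_i^r,\qquad i=1,\dots,n,
\end{equation}
where $u_i$ is the control and $a_i^r$ is locally integrable. The sensing graph $G(t)$ has measurable adjacency entries $a_{ij}(t)=a_{ji}(t)\in\{0,1\}$, with $a_{ii}=0$. When $a_{ij}(t)=1$, agent $i$ measures $x_i(t)-x_j(t)$ exactly and knows that this measurement refers to $j$.

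\begin{assumption}\label{as:graph}
$G(t)$ is connected for almost every $t\ge0$.
\end{assumption}

Let $\partial_tS$ be the set of edges of $G(t)$ with exactly one end in $S$. Throughout, $h>0$ is any number such that
\begin{equation}\label{cut}
|\partial_tS|\ge h|S|(n-|S|)\quad\text{for all } S\subseteq\{1,\dots,n\}\text{ and a.e. } t.
\end{equation}
Necessarily $h\le1$. Under Assumption~\ref{as:graph}, one can always take $h=1/\lfloor n^2/4\rfloor$. For a fixed graph, the largest admissible $h$ is, up to the factor $n/2$, the minimum density used in \cite{coraggio} to analyze signum coupling.

The index $\ell=(i,j)$ runs over all $N=n(n-1)/2$ pairs with $i<j$, whether or not they are edges. For a quantity with two indices we write $a_\ell=a_{ij}$, $w_\ell=w_{ij}$, and so on. For a quantity $y_i$ with one index we write $y_\ell=y_i-y_j$. For scalar quantities of either kind,
\[
\|y\|_1=\sum_\ell|y_\ell|,\qquad \|y\|_2^2=\sum_\ell y_\ell^2 .
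\]
The following facts are standard; compare \cite{coraggio}.

\begin{lemma}\label{lem:cut}
Let $y\in\re^n$, $f_{ji}=-f_{ij}\in\re$ and $F_i=\sum_ja_{ij}f_{ij}$. Under \eqref{cut},
\[
\sum_\ell a_\ell|y_\ell|\ge h\|y\|_1,\qquad \sum_\ell y_\ell F_\ell=n\sum_\ell a_\ell y_\ell f_\ell .
\]
\end{lemma}

\begin{proof}
With $S_\tau=\{i:y_i>\tau\}$, we have $\sum_\ell a_\ell|y_\ell|=\int_\re|\partial_tS_\tau|\,d\tau$ and $\|y\|_1=\int_\re|S_\tau|(n-|S_\tau|)\,d\tau$. This gives the inequality. The identity follows from $\sum_\ell y_\ell F_\ell=n\sum_iy_iF_i-(\sum_iy_i)(\sum_iF_i)$ and $\sum_iF_i=0$.
\end{proof}

The goal is to find controls for which, for some finite $T$,
\begin{equation}\label{goal}
x_i(t)=\frac1n\sum_{j=1}^nr_j(t),\qquad v_i(t)=\frac1n\sum_{j=1}^nv_j^r(t)\qquad\text{for all } i \text{ and all } t\ge T.
\end{equation}

\section{Velocity and communication free tracking in the presence of correct initialization}\label{sec:init}

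In this section agent $i$ has access only to $a_i^r$ and to the relative positions of its current neighbors. For each $j\ne i$ it runs the filter
\begin{equation}\label{filter}
\begin{aligned}
\dot z_{ij}&=-\varphi(z_{ij})+a_{ij}\psi(w_{ij}),\qquad w_{ij}=x_i-x_j-z_{ij},\\
\dot\mu_{ij}&=-\mu_{ij}+a_{ij}|\psi(w_{ij})|,\qquad z_{ij}(0)=\mu_{ij}(0)=0,
\end{aligned}
\end{equation}
where
\[
\varphi(z)=\sgn(z)\max\{|z|,\theta^{1-\alpha}|z|^\alpha\},\qquad \psi(w)=c\sig^{1/2}(w)+\beta w .
\]
Its control law is
\begin{equation}\label{control}
u_i=a_i^r-F_i,\qquad F_i=\sum_{j\ne i}a_{ij}(\gamma+\kappa\mu_{ij})\sgn(w_{ij}).
\end{equation}
The constants $\gamma,c,\alpha,\kappa,\theta,\beta$ are chosen below. Every term containing $w_{ij}$ is multiplied by $a_{ij}$, so only available measurements are used. The filter for $j$ stays at zero until $j$ is first sensed.

The right side of the equation for $z_{ij}$ is nonincreasing in $z_{ij}$, so the positions determine the filter states uniquely in forward time. Since $\varphi$ and $\psi$ are odd, $z_{ji}=-z_{ij}$ and $\mu_{ji}=\mu_{ij}\ge0$. The closed loop thus has one filter per pair, and we take its solutions in the sense of Filippov. That is, $\sgn(w_{ij})$ is replaced by a measurable $\sigma_{ij}=-\sigma_{ji}$ whose components lie in $[-1,1]$ and agree with those of $\sgn(w_{ij})$ wherever the latter are nonzero. The right side has at most linear growth, so solutions exist and extend to $[0,\infty)$ \cite[\S7]{filippov}. All our statements hold for every solution.

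\begin{assumption}\label{as:input}
There is $\bar a>0$ with $\|a_i^r(t)-a_j^r(t)\|\le\bar a$ for all $i,j$ and a.e.\ $t$.
\end{assumption}

\begin{assumption}\label{as:init}
$\sum_ix_i(0)=\sum_ir_i(0)$ and $\sum_iv_i(0)=\sum_iv_i^r(0)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:graph}, \ref{as:input} and \ref{as:init} hold. Choose
\begin{equation}\label{gains}
\gamma>\frac{\bar a}{nh},\qquad c\ge\sqrt{\frac{10n\gamma}{\delta^3}},\qquad 1-\frac{\delta}{4N}\le\alpha<1,
\end{equation}
where $b=(nh\gamma-\bar a)/8$ and $\delta=b/(4n\gamma)$. There is $\kappa_0>0$ depending only on $n$, and for every $\kappa\ge\kappa_0$ there are $\theta_0,\beta_0>0$ depending only on $n,\gamma,b,\kappa$, with the following property. If $0<\theta\le\theta_0$ and $\beta\ge\beta_0$, then \eqref{filter}--\eqref{control} achieves \eqref{goal} for system \eqref{agents}, with
\[
T\le T_0+3\log_2(1+\Delta),\qquad \Delta=\sum_{i<j}\big(\|x_i(0)-x_j(0)\|+\|v_i(0)-v_j(0)\|\big).
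\]
The constant $T_0$ depends only on $n$, $b$ and the gains.
\end{theorem}

If the agents share a clock, the gains $\kappa$, $\beta$ and $\theta$ are not needed.

\begin{theorem}\label{thm:bounded}
Let Assumptions \ref{as:graph}, \ref{as:input} and \ref{as:init} and condition \eqref{gains} hold. In \eqref{filter}--\eqref{control}, set $\kappa=\beta=0$ and replace $\varphi(z)$ by $\varphi(t,z)=\sig^\alpha\big(z/(1+t)\big)$. Then \eqref{goal} holds for some finite $T$, and each component of $u_i-a_i^r$ is bounded in absolute value by $\gamma\sum_ja_{ij}(t)$.
\end{theorem}

The coordinates are decoupled, so we take $p=1$ in all proofs. Write $g_\ell=\gamma+\kappa\mu_\ell$. Note that $\delta\le1/32$ and $\alpha>1/2$, and that by concavity
\begin{equation}\label{concave}
0\le y^\alpha-y\le1-\alpha\qquad(0\le y\le1).
\end{equation}
We need three lemmas. The first bounds the effect of wrong signs on a single link, with no condition on when the link is present. Set $\eta=\delta/(10n\gamma)$ and
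\[
Y(s,w)=\min\{w^-,\eta(s^+)^2\}+\min\{w^+,\eta(s^-)^2\}.
\]
This function is locally Lipschitz. It equals $\min\{|w|,\eta s^2\}$ if $sw<0$, and it is zero otherwise.

\begin{lemma}\label{lem:link}
Let $c$ satisfy \eqref{gains} and let $\beta\ge0$. Let $s,w$ be absolutely continuous scalar functions with
\[
\dot w=s-\lambda w+d-a\psi(w),\qquad|\dot s|\le5n\gamma,
\]
where $a(t)\in\{0,1\}$, $\lambda(t)\ge0$ and $d(t)$ are measurable. Then, with $\chi=\mathbf 1_{\{sw\le0\}}$,
\begin{equation}\label{link}
\frac{d}{dt}\big(\delta|w|+Y(s,w)\big)\le-a|s|\chi+2\delta|s|-\delta\lambda|w|+2|d| .
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{absw}
\frac{d}{dt}|w|\le|s|+|d|-\lambda|w|-a|\psi(w)| .
\end{equation}
On $\{w=0\}$, the left side of \eqref{link} and $\dot w$ vanish a.e. Hence $s=-d$ there, and \eqref{link} holds. For $w\ne0$ there are three cases.

If $sw\ge0$, then $\dot Y=0$ and $|s|\chi=0$.

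If $sw<0$ and $|w|\le\eta s^2$, then $Y=|w|$, so $\dot Y=\sgn(w)\dot w\le-|s|+|d|$.

If $sw<0$ and $|w|>\eta s^2$, then $\dot Y=2\eta s\dot s\le\delta|s|$. Moreover $\delta|\psi(w)|\ge\delta c\sqrt\eta\,|s|\ge|s|$ by \eqref{gains}.

In each case, adding $\delta$ times \eqref{absw} gives \eqref{link}.
\end{proof}

The second lemma keeps the disagreement inside a shrinking envelope $R(t)$. At each scale it compares $\varphi$ with one linear function common to all links. The resulting Lyapunov function does not depend on the current graph.

\begin{lemma}\label{lem:envelope}
Consider either algorithm under Assumptions \ref{as:graph} and \ref{as:input} and condition \eqref{gains}, and suppose that $g_\ell\le2\gamma$ for all $\ell$ and $t\ge t_0$. Let $R,\lambda$ be positive locally Lipschitz functions on $[t_0,\infty)$ with
\begin{gather}
\dot R\ge-\lambda R/2,\qquad\lambda^2R\le b,\qquad|\dot\lambda|R\le b,\label{env1}\\
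|\varphi(t,z)-\lambda z|\le(1-\alpha)\lambda R\quad\text{whenever }|z|\le R.\label{env2}
\end{gather}
Put $s_i=v_i+\lambda x_i$, and suppose that
\begin{equation}\label{env3}
\|s\|_2^2+b(\|x\|_1+\|w\|_1)<bR\quad\text{at }t=t_0.
\end{equation}
Then $|x_\ell|\le R$ and $|v_\ell|\le\sqrt{2bR}+\lambda R$ for all $\ell$ and $t\ge t_0$.
\end{lemma}

\begin{proof}
Define
\[
V=\tfrac12\|s\|_2^2+b\|x\|_1+4n\gamma\sum_\ell\big(\delta|w_\ell|+Y(s_\ell,w_\ell)\big).
\]
Since $4n\gamma\delta=b$ and $4n\gamma\eta\le1/2$,
\begin{equation}\label{Vbounds}
\tfrac12\|s\|_2^2+b(\|x\|_1+\|w\|_1)\le V\le\|s\|_2^2+b(\|x\|_1+\|w\|_1).
\end{equation}
Let $[t_0,t_1)$ be the maximal interval on which $V<bR$. On it,
\[
|x_\ell|\le R,\qquad |z_\ell|\le|x_\ell|+|w_\ell|\le R,\qquad|s_\ell|\le\sqrt{2bR},\qquad\lambda|s_\ell|\le\sqrt2\,b .
\]
As $v_\ell=s_\ell-\lambda x_\ell$, it suffices to show that $t_1=\infty$. The closed loop reads
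\[
\dot x_\ell=s_\ell-\lambda x_\ell,\qquad\dot s_\ell=q_\ell-F_\ell,\qquad\dot w_\ell=s_\ell-\lambda w_\ell+d_\ell-a_\ell\psi(w_\ell),
\]
with $q_\ell=a^r_\ell+\lambda s_\ell+(\dot\lambda-\lambda^2)x_\ell$ and $d_\ell=\varphi(t,z_\ell)-\lambda z_\ell$. On $[t_0,t_1)$ we have $|q_\ell|\le\bar a+(2+\sqrt2)b\le n\gamma$ and $|F_\ell|\le4n\gamma$. Thus Lemma~\ref{lem:link} applies to every pair.

Let $\chi_\ell=\mathbf 1_{\{s_\ell w_\ell\le0\}}$. Then $-g_\ell s_\ell\sigma_\ell\le-\gamma|s_\ell|+4\gamma|s_\ell|\chi_\ell$. Lemma~\ref{lem:cut} and $nh\gamma=\bar a+8b$ give
\[
\frac12\frac{d}{dt}\|s\|_2^2=\sum_\ell s_\ell q_\ell-n\sum_\ell a_\ell g_\ell s_\ell\sigma_\ell\le-(6-\sqrt2)b\|s\|_1+4n\gamma\sum_\ell a_\ell|s_\ell|\chi_\ell .
\]
The last sum is cancelled by \eqref{link}. Using also $\frac{d}{dt}\|x\|_1\le\|s\|_1-\lambda\|x\|_1$ and \eqref{env2}, we obtain
\[
\dot V\le-(3-\sqrt2)b\|s\|_1-b\lambda(\|x\|_1+\|w\|_1)+8n\gamma N(1-\alpha)\lambda R .
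\]
Here $\lambda\|s\|_2^2\le\sqrt2\,b\|s\|_1\le(3-\sqrt2)b\|s\|_1$, and $8n\gamma N(1-\alpha)\le b/2$ by \eqref{gains}. Hence \eqref{Vbounds} yields $\dot V\le-\lambda V+\lambda bR/2$, and \eqref{env1} yields
\[
\frac{d}{dt}(V-bR)\le-\lambda(V-bR).
\]
The function $V-bR$ starts negative, so it cannot reach zero in finite time. Thus $t_1=\infty$.
\end{proof}

The third lemma handles large states for the time-invariant algorithm. In it we take $s_i=v_i+x_i$ and
\[
Z=\|s\|_1+\|x\|_1+\|w\|_1+\|\mu\|_1 .
\]

\begin{lemma}\label{lem:global}
Let Assumptions \ref{as:graph} and \ref{as:input} and condition \eqref{gains} hold. There is $\kappa_0>0$, depending only on $n$, such that for all $\kappa\ge\kappa_0$ and $R_0>0$ there is $\omega\in(0,1)$, depending only on $n,\gamma,\kappa,R_0$, with the following property. Suppose $0<\theta\le\omega R_0$ and $\beta\ge\omega^{-2}$. If $Z(t_0)\le R$ for a constant $R\ge R_0$, then $Z\le92NR$ on $[t_0,t_0+3]$, and $Z(t_1)\le R/2$ for some $t_1\in[t_0+2,t_0+3]$.
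\end{lemma}

\begin{proof}
Shift time so that $t_0=0$. We write $C$ for constants depending only on $n$, and $K$ for constants depending only on $n,\gamma,\kappa,R_0$. The closed loop is
\[
\dot x_\ell=s_\ell-x_\ell,\qquad\dot s_\ell=a_\ell^r+s_\ell-x_\ell-F_\ell,\qquad\dot w_\ell=s_\ell-w_\ell+d_\ell-a_\ell\psi(w_\ell),
\]
where $|d_\ell|=|\varphi(z_\ell)-z_\ell|\le\theta\le\omega R$. The quantity $y_\ell=|x_\ell|+|w_\ell|+\mu_\ell$ satisfies
\begin{equation}\label{lowpass}
\dot y_\ell\le-y_\ell+2|s_\ell|+\theta,
\end{equation}
because the terms $a_\ell|\psi(w_\ell)|$ in \eqref{filter} and \eqref{absw} cancel.

Put $E^2=\|s\|_2^2+\|x\|_2^2$, so that $E(0)\le R$. Let $[0,\tau]\subseteq[0,3]$ be the largest interval on which $E\le30R$. On it, $|s_\ell|\le30R$ and $y_\ell\le62R$, so $Z\le92NR$. Since $\bar a<n\gamma$ and $R\ge R_0$, also $g_\ell\le KR$ and $|\dot s_\ell|\le KR$.

\emph{Step 1: two estimates for one link.} Drop the index $\ell$, restrict all times to $[0,\tau]$, and put $k=\omega R$. Integrating \eqref{absw} gives $\int a|\psi(w)|\le94R$. If $|w|\ge k$, then $|\psi(w)|\ge\beta k\ge R/\omega$. So the set $\{a=1,\ |w|\ge k\}$ has measure at most $94\omega$, and
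\begin{equation}\label{outer}
\int as^2\mathbf 1_{\{|w|\ge k\}}\le K\omega R^2 .
\end{equation}
Let $[w]$ be the projection of $w$ onto $[-k,k]$. Then
\[
\frac{d}{dt}(s[w])=\dot s[w]+\mathbf 1_{\{|w|<k\}}\,s\big(s-w+d-a\psi(w)\big).
\]
Integration gives $\int_0^ts^2\mathbf 1_{\{|w|<k\}}\le K\omega R^2+30R\int_0^ta|\psi(w)|$. By \eqref{filter}, $\mu(t)\ge e^{-3}\int_0^ta|\psi(w)|$. Together with \eqref{outer}, this shows that
\begin{equation}\label{J}
J(t):=\int_0^tas^2\le A+30e^3R\,\mu(t),\qquad A=K\omega R^2 .
\end{equation}
Next, $-w$ and $-a\psi(w)$ are nonnegative when $w<0$. Therefore
\[
\frac{d}{dt}\big(s^+\min\{[w],0\}\big)\ge-k|\dot s|+\mathbf 1_{\{-k<w<0\}}\big((s^+)^2-\theta s^+\big).
\]
So the integral of $s^2$ over $\{s>0,\ -k<w<0\}$ is at most $K\omega R^2$. By symmetry the same holds over $\{s<0,\ 0<w<k\}$. On $\{w=0\}$ we have $|s|=|d|\le\omega R$ a.e. With \eqref{outer}, we get $\int as^2\chi\le K\omega R^2$, where $\chi=\mathbf 1_{\{sw\le0\}}$. By the Cauchy--Schwarz inequality,
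\begin{equation}\label{bad}
\int a|s|\chi\le K\sqrt\omega\,R .
\end{equation}

\emph{Step 2: the energy balance.} We use Lemma~\ref{lem:cut}, the bound $-s_\ell\sigma_\ell\le-|s_\ell|+2|s_\ell|\chi_\ell$ and $nh\gamma>\bar a$ to obtain
\begin{align*}
\frac12\frac{d}{dt}E^2&=\sum_\ell s_\ell a^r_\ell+\|s\|_2^2-\|x\|_2^2-n\sum_\ell a_\ell g_\ell s_\ell\sigma_\ell\\
&\le E^2-n\kappa\sum_\ell a_\ell\mu_\ell|s_\ell|+2n\sum_\ell a_\ell g_\ell|s_\ell|\chi_\ell .
\end{align*}
Multiply by $2e^{-2t}$, integrate, and apply \eqref{bad}. For small enough $\omega$ and all $t\le\tau$,
\begin{equation}\label{energy}
e^{-2t}E(t)^2+2n\kappa e^{-6}\sum_\ell\int_0^ta_\ell\mu_\ell|s_\ell|\le R^2+K\sqrt\omega\,R^2\le2R^2 .
\end{equation}
Thus $E\le\sqrt2\,e^3R<30R$ on $[0,\tau]$. This forces $\tau=3$ and proves the first claim.

\emph{Step 3: contraction.} For each link, \eqref{J} and $|s|\le30R$ give
\[
a\mu|s|\ge\frac{\mu\dot J}{30R}\ge\frac{(J-A)^+\dot J}{900e^3R^2}.
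\]
Integrating and using \eqref{energy}, we find $\big((J(3)-A)^+\big)^2\le CR^4/\kappa$. Lemma~\ref{lem:cut}, applied with the admissible value $4/n^2$ in place of $h$, now yields
\[
\int_0^3\|s\|_1\le\frac{n^2}{4}\sum_\ell\sqrt{3J_\ell(3)}\le\big(C\kappa^{-1/4}+K\sqrt\omega\big)R .
\]
Choose $\kappa_0$ with $C\kappa_0^{-1/4}\le1/24$. Given $\kappa\ge\kappa_0$ and $R_0$, choose $\omega$ so small that \eqref{energy} holds, $K\sqrt\omega\le1/24$ and $N\omega\le1/10$. Then $\int_0^3\|s\|_1\le R/12$, so $\|s(t_1)\|_1\le R/12$ for some $t_1\in[2,3]$. By \eqref{lowpass},
\[
Z(t_1)\le\frac R{12}+e^{-2}R+\frac{2R}{12}+\frac R{10}<\frac R2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that the disagreement becomes small, then that it vanishes, and finally that the common trajectory is the average input.

First, apply Lemma~\ref{lem:global} with $R_0=\min\{b/2,\gamma/\kappa\}/(92N)$, and set $\theta_0=\omega R_0$ and $\beta_0=\omega^{-2}$. Use the lemma successively with $R=\max\{2^{-m}Z(0),R_0\}$ for $m=0,1,2,\dots$. Each application advances time by between $2$ and $3$. Hence there is
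\[
t_0\le3+3\log_2\big(1+Z(0)/R_0\big)
\]
such that $Z(t)\le\min\{b/2,\gamma/\kappa\}$ for all $t\ge t_0$. In particular, $g_\ell\le2\gamma$ from then on.

Second, fix $\rho\in(0,\theta)$. Let $R(t_0)=b$, let $\dot R=-\varphi(R)/2$ until $R$ reaches $\rho$, and keep $R=\rho$ afterwards. Put
\[
\lambda=\varphi(R)/R=\max\{1,(\theta/R)^{1-\alpha}\}.
\]
Since $\alpha>1/2$, we have $\lambda^2R\le\max\{R,\theta\}\le b$. Also $|\dot\lambda|\le(1-\alpha)\lambda^2/2$, so \eqref{env1} holds. If $|z|\le R\le\theta$, then $\varphi(z)=\lambda R\sig^\alpha(z/R)$, and \eqref{concave} gives \eqref{env2}. If $R>\theta$, then $\lambda=1$ and $|\varphi(z)-z|\le(1-\alpha)\theta$, which again gives \eqref{env2}. At $t_0$ we have $\lambda=1$, and the left side of \eqref{env3} is at most $bZ(t_0)<b^2$.

Whatever the value of $\rho$, the function $R$ reaches it before
\[
T=t_0+2\ln(b/\theta)+2/(1-\alpha).
\]
Lemma~\ref{lem:envelope} gives $|x_\ell(t)|\le\rho$ and $|v_\ell(t)|\le\sqrt{2b\rho}+\varphi(\rho)$ for $t\ge T$. The trajectory does not depend on $\rho$. Letting $\rho\to0$ shows that all positions and all velocities agree for $t\ge T$. Since $Z(0)\le3\Delta$, the time $T$ obeys the stated bound.

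Third, $\sum_iF_i=0$, so $\sum_i\dot v_i=\sum_ia_i^r$. By Assumption~\ref{as:init}, $\sum_ix_i=\sum_ir_i$ and $\sum_iv_i=\sum_iv_i^r$ at all times. Together with agreement, this is \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The bound on $u_i-a_i^r$ is immediate, and it gives $|\dot v_\ell|\le3n\gamma$. Moreover, $|z_\ell|$ does not increase while $|z_\ell|\ge|x_\ell|$. Hence there is $B$, depending on the initial state, with
\[
|v_\ell|\le B(1+t),\qquad|x_\ell|,|z_\ell|\le B(1+t)^2 .
\]
Fix $A>\max\{1,N(4B^2+3bB)/b\}$ and $\rho\in(0,1)$. Let $R(t_0)=A(1+t_0)^2$, let $\dot R=-\varphi(t,R)/2$ until $R$ reaches $\rho$, and keep $R=\rho$ afterwards. Put $\lambda=(1+t)^{-\alpha}R^{\alpha-1}$.

Condition \eqref{env2} follows from \eqref{concave}. Since $\lambda(t_0)\le1/(1+t_0)$, we have $|s_\ell(t_0)|\le2B(1+t_0)$, so \eqref{env3} holds for every $t_0$. For $t\ge t_0$,
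\[
\lambda^2R\le A(1+t_0)^{2\alpha-2},\qquad|\dot\lambda|R\le\frac{\lambda R}{1+t}+\lambda^2R\le2A(1+t_0)^{\alpha-1}.
\]
Thus \eqref{env1} holds for some large $t_0$ independent of $\rho$. While $R>\rho$, we have $\frac{d}{dt}R^{1-\alpha}=-\frac{1-\alpha}{2}(1+t)^{-\alpha}$, whose integral diverges. So $R$ reaches $\rho$ before a finite time independent of $\rho$. Apply Lemma~\ref{lem:envelope}, let $\rho\to0$, and use conservation of the sums as in the previous proof.
\end{proof}

\begin{remark}
The filter state $z_{ij}$ predicts the relative position under the desired motion, and $\sgn(w_{ij})$ stands in for the term $\sgn[(x_i+v_i)-(x_j+v_j)]$ of \cite{grr18}. The square-root injection is borrowed from \cite{levant}. Perturbing a linear design by an exponent close to one to obtain finite-time convergence is an idea of \cite{bhat}. The treatment of intermittent measurements, in Lemmas \ref{lem:link} and \ref{lem:global}, is what allows these devices to work under arbitrary switching.
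\end{remark}

\begin{remark}
With $h=1/\lfloor n^2/4\rfloor$, all gains can be chosen from $n$ and $\bar a$ alone, and no Laplacian eigenvalue is needed. Only the bound on $\gamma$ is claimed to be sharp. The bounds on the other gains are very conservative.
\end{remark}

\section{Velocity and communication free tracking in the absence of correct initialization}\label{sec:noinit}

Relative positions cannot reveal a common translation of all agents. Assumption~\ref{as:init} can therefore be dropped only if some absolute information is available. We now let agent $i$ also use $x_i$ and $r_i$. In addition to \eqref{filter}, it runs
\begin{equation}\label{filter2}
\ddot\xi_i=-F_i,\quad\xi_i(0)=\dot\xi_i(0)=0,\qquad y_i=x_i-r_i-\xi_i,\qquad\dot\zeta_i=\sig^{2/3}(y_i-\zeta_i),
\end{equation}
with $F_i$ as in \eqref{control} and any $\zeta_i(0)$. Its control law is
\begin{equation}\label{control2}
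u_i=a_i^r-F_i-\sig^{1/3}(y_i)-\sig^{1/3}(y_i-\zeta_i).
\end{equation}
As in \cite{grr16}, the initialization requirement is moved from the physical states to internal ones. The last two terms of \eqref{control2} form a homogeneous output feedback in the spirit of \cite{hong}.

\begin{theorem}\label{thm:noinit}
Let Assumptions \ref{as:graph} and \ref{as:input} hold, and choose the gains as in Theorem~\ref{thm:main}. Then \eqref{filter}, \eqref{filter2} and \eqref{control2} achieve \eqref{goal} for some finite $T$, from all initial positions and velocities.
\end{theorem}

\begin{proof}
Solutions extend to $[0,\infty)$ by linear growth. We first show that the added terms vanish in finite time. Fix $i$ and write $y=y_i$, $\nu=\dot y_i$ and $m=y_i-\zeta_i$. These variables obey the autonomous system
\[
\dot y=\nu,\qquad\dot\nu=-\sig^{1/3}(y)-\sig^{1/3}(m),\qquad\dot m=\nu-\sig^{2/3}(m).
\]
The function $U=\frac12\nu^2+\frac34(|y|^{4/3}+|m|^{4/3})$ satisfies $\dot U=-|m|$. For $A>0$, put $W=AU^{5/4}+y\nu-2m\nu$. Then
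\[
\dot W=-\tfrac54AU^{1/4}|m|-\nu^2-|y|^{4/3}+Q,
\]
where $Q=-y\sig^{1/3}(m)+2\nu\sig^{2/3}(m)+2m\sig^{1/3}(y)+2|m|^{4/3}$ vanishes at $m=0$. On the compact set $\{U=1\}$, the expression $-\nu^2-|y|^{4/3}+Q$ is bounded, and it is negative near $m=0$. For large $A$ we thus have $W>0$ and $\dot W<0$ on this set.

Under the scaling $(y,\nu,m)\mapsto(k^3y,k^2\nu,k^3m)$, $k>0$, the functions $U$, $W$ and $\dot W$ are multiplied by $k^4$, $k^5$ and $k^4$. So $W$ is positive definite and $\dot W\le-\varepsilon W^{4/5}$ for some $\varepsilon>0$. Hence $y=\nu=m=0$ for every agent after a finite time $T_1$.

For $t\ge T_1$, the law \eqref{control2} coincides with \eqref{control}. The first two parts of the proof of Theorem~\ref{thm:main} apply from any state with $z_{ji}=-z_{ij}$ and $\mu_{ji}=\mu_{ij}\ge0$, so the agents reach agreement in finite time. Finally, $\sum_iF_i=0$ implies $\sum_i\xi_i\equiv0$. Hence $\sum_ix_i=\sum_ir_i$ and $\sum_iv_i=\sum_iv_i^r$ for $t\ge T_1$, and \eqref{goal} follows.
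\end{proof}

\begin{remark}
Unlike the second algorithm of \cite{source}, this algorithm uses no velocity, allows switching, and converges in finite time. The input signals, velocities and accelerations may all be unbounded. The states $z_{ij}$, $\mu_{ij}$, $\xi_i$ and $\dot\xi_i$ are started at zero. We do not claim robustness to errors in internal states, which \cite{redcho,ahc} obtain with communication.
\end{remark}

\section{Examples}\label{sec:ex}

For ten agents, the first theorem of \cite{source} asks for $\gamma>9\bar a$ on a fixed graph. Condition \eqref{gains} asks for $\gamma>2.5\bar a$ under arbitrary connected switching, $\gamma>1.25\bar a$ on rings, and $\gamma>0.1\bar a$ on the complete graph. Our first construction shows that these numbers cannot be reduced. We take $p=1$; for larger $p$, use the same inputs along one axis.

\begin{proposition}
Let $G$ be a fixed connected graph, let $h$ be the largest constant in \eqref{cut}, and let $0\le\gamma<\bar a/(nh)$. There are inputs satisfying Assumptions \ref{as:input} and \ref{as:init} for which even asymptotic tracking fails under every law
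\[
u_i=a_i^r-\sum_ja_{ij}f_{ij}\quad\text{with}\quad f_{ji}=-f_{ij},\quad\limsup_{t\to\infty}|f_{ij}(t)|\le\gamma .
\]
It also fails under \eqref{filter}--\eqref{control} with this $\gamma$, whatever the other gains.
\end{proposition}

\begin{proof}
Take a nonempty proper set $S$ with equality in \eqref{cut}. Let $a_i^r=\bar a$ on $S$ and $a_i^r=0$ elsewhere, with $r_i(0)=x_i(0)$ and $v_i^r(0)=v_i(0)$. The forces inside $S$ cancel, so as $t\to\infty$,
\[
\frac{d}{dt}\sum_{i\in S}\Big(v_i-\frac1n\sum_jv_j^r\Big)\ge|S|(n-|S|)\Big(\frac{\bar a}{n}-h\gamma\Big)-o(1).
\]
The velocity error therefore diverges.

Suppose \eqref{filter}--\eqref{control} achieved asymptotic tracking. Then $x_\ell\to0$. Since $\frac{d}{dt}|z_\ell|\le-|z_\ell|$ whenever $|z_\ell|\ge|x_\ell|$, also $z_\ell\to0$. Hence $w_\ell\to0$ and $\mu_\ell\to0$. The coupling would then have the form just excluded, a contradiction.
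\end{proof}

The second construction shows that Assumption~\ref{as:graph} cannot be replaced by connectivity of the union of the graphs over time windows. Call an algorithm \emph{deterministic and local} if the motion of each agent up to time $t$ is determined by its initial state, its own input up to $t$, and the data obtained up to $t$ across edges that are present. Communication and velocity measurements are allowed.

\begin{proposition}
Let $I_k=[t_k,t_k+\tau]$, $k\ge1$, be disjoint intervals with $\tau>0$ and $t_k$ increasing. Suppose that during $I_k$ no edge leaves some nonempty proper set $S_k$ of agents. For every deterministic and local algorithm, there are inputs satisfying Assumptions \ref{as:input} and \ref{as:init} with
\[
\limsup_{t\to\infty}\max_i\Big|v_i(t)-\frac1n\sum_jv_j^r(t)\Big|\ge\frac{\bar a\tau}{2}.
\]
\end{proposition}

\begin{proof}
Passing to complements, assume $|S_k|\le n/2$. Start each input at the state of its agent. On $I_k$, give all agents outside $S_k$ the same input acceleration, either $\bar a$ or $-\bar a$. All other input accelerations are zero. Once the earlier signs are fixed, the agents of $S_k$ move identically on $I_k$ under both choices. The two average input velocities at $t_k+\tau$ differ by $2\bar a\tau(n-|S_k|)/n\ge\bar a\tau$. One choice thus gives an error of at least $\bar a\tau/2$. Make that choice for $k=1,2,\dots$ in turn.
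\end{proof}

\section{CONCLUSIONS}

Double-integrator agents can track the average of inputs with bounded acceleration deviations exactly and in finite time, without velocities or communication, under any measurable switching among connected undirected graphs. Relative positions are the only measurements needed when the agents are initialized correctly, and each agent's own position removes that requirement. The threshold $\bar a/(nh)$ is sharp for equal and opposite link couplings, although the case of equality is left open. Measurement noise, directed sensing and indistinguishable neighbors are not covered by these results.

\end{document}
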